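# A RANDOMIZED TWO-STAGE FEASIBLE DIRECTION ALGORITHM: SECOND-ORDER POINTS, AND LOCAL MINIMA UNDER A ŁOJASIEWICZ INEQUALITY OF EXPONENT 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We randomize the second stage of Herskovits's feasible direction algorithm and use a backtracking line search. The method still needs only first derivatives and two linear systems with one matrix per iteration. We assume $C^2$ data, a compact feasible level set on which the active gradients are independent, and a strictly feasible, nonstationary initial point.

With probability one, every accumulation point is a Kuhn-Tucker point satisfying the weak second-order necessary condition. If a Łojasiewicz inequality of exponent $1/2$ holds at one of them, it is a local minimum, and the whole sequence converges to it R-linearly. This covers nonconvex quadratic programs satisfying the assumptions. Neither strict complementarity nor isolated stationary points are required. An example shows that the Łojasiewicz hypothesis cannot be omitted.

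## 1. INTRODUCTION AND PRELIMINARIES

We are concerned with the problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (1\le i\le m),\qquad g_i(x)=0\ \ (m<i\le m+p),\tag{1.1}$$

where $x\in\mathbb R^n$ and no convexity is assumed.

Herskovits [1] computes a descent direction from one linear system and turns it into the feasible region by means of a second. His Theorem 3.1 asserts that, under compactness and regularity, all accumulation points are Kuhn-Tucker points. The related analysis in [2] assumes isolated stationary points, a restriction removed by later variants [3,4]. These global results do not distinguish minima from saddle points.

Methods using negative curvature reach points where the Hessian of the Lagrangian is positive semidefinite on the tangent subspace [5]. For linear constraints, gradients suffice for this purpose [6]. If an active constraint has a zero multiplier, a local minimum must satisfy a stronger condition, on a cone. Gould and Toint [7] showed that barrier methods can miss it, and testing it is co-NP-hard [8].

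The stronger condition is addressed in [9] by a Frank-Wolfe method with nonconvex quadratic subproblems. It is also obtained, under additional conditions, by the penalty method of [10].

First-order methods are known to avoid strict saddles through a random start [11,12], random coordinates [13], or noise [14–16]. The constrained theory of [15,16] concerns saddles on an active manifold, which for (1.1) corresponds to strict complementarity. Without it, the projected gradient method can converge to a saddle from an open set of initial points, even with one linear constraint [9].

Random search [17] obtains asymptotic optimality by a different mechanism, namely persistent sampling at a fixed scale. The method studied here only follows descent directions, whose length is bounded by a multiple of the Kuhn-Tucker residual.

We keep the first stage and the matrix of [1], and change the second right-hand side and the line search. The hypotheses on the problem are those of [1], with $f$ of class $C^2$ instead of $C^1$. We prove that, almost surely:

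- every accumulation point is a weak second-order point (Theorem 3.1);
- an accumulation point satisfying a Łojasiewicz inequality of exponent $1/2$ is a local minimum and the limit of the sequence (Theorem 4.1).

We know of no earlier first-order descent method with the second guarantee for general inequality constraints without strict complementarity. We give no bound on the time needed to leave a saddle, so there is no conflict with [8].

Section 2 describes the algorithm, and Sections 3 and 4 prove the two theorems. Section 5 treats equalities, and Section 6 gives two examples.

### NOTATIONS

We put $s_i=-g_i$, $S=\operatorname{diag}(s_1,\dots,s_m)$, $A=[\nabla g_1,\dots,\nabla g_m]$ and $\Omega=\{x: g_i(x)\le0,\ i\le m\}$. The letters $c,C$ denote positive constants that may change from line to line. We write $u\asymp v$ for $cv\le u\le Cv$.

### DEFINITIONS

**Definition 1.1.** A point is *regular* if the gradients of the active inequalities and of all the equalities are linearly independent there.

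**Definition 1.2.** For feasible $x$, let $\Delta(x)$ be the minimum of $|\nabla f+\sum\lambda_i\nabla g_i|$ over all $\lambda$ with $\lambda_i\ge0$ and $\lambda_ig_i(x)=0$ for $i\le m$. A *Kuhn-Tucker point* is a feasible point where $\Delta=0$.

**Definition 1.3.** Let $\bar x$ be a regular Kuhn-Tucker point with multiplier $\bar\lambda$, and consider the quadratic form of $\nabla^2(f+\sum\bar\lambda_ig_i)(\bar x)$. The point is a *weak second-order point* if this form is nonnegative on all $d$ with $d^T\nabla g_i=0$ for every active constraint. It is a *strong second-order point* if this remains true when $d^T\nabla g_i\le0$ is allowed for the active inequalities with $\bar\lambda_i=0$.

**Definition 1.4.** A Kuhn-Tucker point $\bar x$ has *property (Ł)* if
$$|f(x)-f(\bar x)|\le C\Delta(x)^2$$
for all feasible $x$ near $\bar x$. This is the Łojasiewicz inequality of exponent $1/2$.

## 2. STATEMENT OF THE ALGORITHM

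Until Section 5 we take $p=0$, $m\ge1$, and assume:

**(H)** The functions $f,g_i$ are $C^2$ on $\mathbb R^n$. The set $\Omega_a=\{x\in\Omega:f(x)\le a\}$ is compact, and all its points are regular.

A *starting point* is a strictly feasible point of $\Omega_a$ where $\nabla f\ne0$. Let the functions $r_i$ be continuous and positive on $\Omega_a$, and let $R=\operatorname{diag}(r_i)$.

**Step 0.** Choose a starting point, numbers $\beta,\gamma,\eta\in(0,1)$, and $\kappa,\rho>0$ such that $\alpha=1-\kappa-2m\rho>0$.

**Step 1.** Solve
$$d_0=-(\nabla f+A\lambda_0),\qquad A^Td_0=RS\lambda_0.\tag{2.1}$$
Stop if $d_0=0$. Otherwise put
$$\pi_i=\min(s_i,\lambda_{0i}),\qquad \sigma_0^2=|d_0|^2+\sum_i r_is_i\lambda_{0i}^2 .$$

**Step 2.** Independently of the past, draw $\omega=(\theta,\zeta,\xi)$ uniformly from $[0,1]^m\times[0,1]^m\times\{\xi\in\mathbb R^n:|\xi|\le1\}$. Put
$$\sigma^2=\sigma_0^2+\sum_i\theta_i\lambda_{0i}\pi_i,\qquad
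b_i=-\theta_i\pi_i+\rho\sigma^2\Big(\frac1{1+|\lambda_{0i}|}+\frac{\zeta_i}{\sigma+|\lambda_{0i}|}\Big),$$
and solve
$$d=-(\nabla f+\kappa\sigma\xi+A\lambda),\qquad A^Td=RS\lambda-b.\tag{2.2}$$

**Step 3.** Take the first $t$ in $1,\beta,\beta^2,\dots$ such that
$$f(x+td)\le f(x)+\eta t\nabla f^Td,\qquad g_i(x+td)\le\gamma g_i(x)\quad(i\le m).$$

**Step 4.** Replace $x$ by $x^+=x+td$ and return to Step 1.

If the algorithm stops, the sequence is continued as a constant. Since $\lambda_{0i}\pi_i\ge\pi_i^2$, we can define on $\Omega_a$ the residual $\nu\ge0$ by
$$\nu^2=\sigma_0^2+\sum_i\lambda_{0i}\pi_i .$$
It bounds $|\nabla f+A\lambda_0|$ and $|\pi|$. With $\underline\theta=\min_i\theta_i$, we have
$$\underline\theta\,\nu^2\le\sigma^2\le\nu^2.\tag{2.3}$$

The parts of Step 2 play the following roles.

- The first term in the parenthesis compensates for the curvature of the constraints, like the deflection of [1].
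- The term $-\theta_i\pi_i$ moves towards or away from a constraint according to the sign of its multiplier estimate. Deterministic terms of this kind are familiar; see [4]. Small $\theta_i$ and $\zeta_i$ nearly freeze the slack.
- The vectors $\xi$ and $\zeta$ excite tangent and inward directions, respectively. Their amplitudes $\kappa$ and $\rho$ may be arbitrarily small.

The iterates $x^k$ form a Markov chain. We write $f_k=f(x^k)$ and $\nu_k=\nu(x^k)$. We denote by $\underline\theta_k$ the value of $\underline\theta$ drawn at $x^k$, and by $\mathcal F_k$ the $\sigma$-field of the earlier draws.

## 3. GLOBAL CONVERGENCE

The proof has four parts:

i) Each iteration decreases $f$ by a multiple of $\sigma^2$, so that $\nu_k\to0$.

ii) Near a Kuhn-Tucker point, the iteration has a simple form in suitable coordinates.

iii) A large decrease of $f$ between two points associated with the same face forces a large residual.

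iv) Tangent negative curvature then makes $\log\nu_k$ increase on average, against i).

**Lemma 3.1.** *The matrix $M=A^TA+RS$ has a bounded inverse on $\Omega_a$. The functions $d_0,\lambda_0,\nu$ are continuous there, and $\nabla f^Td_0=-\sigma_0^2$. The zeros of $\nu$ are the Kuhn-Tucker points. At a strictly feasible point, $d_0=0$ if and only if $\nabla f=0$.*

*Proof.* As in [1, Lemma 3.1], $u^TMu=0$ forces $u_i=0$ for the inactive constraints and $Au=0$. Hence $u=0$ by regularity. Compactness and the formula $\lambda_0=-M^{-1}A^T\nabla f$ give the bound and the continuity. By (2.1),
$$-\nabla f^Td_0=(d_0+A\lambda_0)^Td_0=\sigma_0^2 .$$
The equation $\nu=0$ says that $d_0=0$, $S\lambda_0=0$ and $\lambda_0\ge0$. Conversely, $(0,\bar\lambda)$ solves (2.1) at a Kuhn-Tucker point. The last assertion follows from (2.1), since $RS$ is then invertible. □

**Lemma 3.2.** *There is $t_0>0$ such that, for all starting points and all draws, Step 3 gives $t\ge t_0$. Moreover,*
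$$|d|+|\lambda-\lambda_0|\le C\sigma,\qquad f(x)-f(x^+)\ge c\sigma^2.\tag{3.1}$$

*Proof.* We have $|b|\le C\sigma$. Subtracting (2.1) from (2.2) gives $M(\lambda-\lambda_0)=b-\kappa\sigma A^T\xi$, and the first estimate follows. The same equations give
$$\nabla f^T(d-d_0)=\kappa\sigma\xi^Td_0+\lambda_0^Tb .$$
Consequently
$$\nabla f^Td\le-\sigma^2+\kappa\sigma^2+2m\rho\sigma^2=-\alpha\sigma^2 .$$
By Taylor's formula, the test on $f$ holds for all $t$ below a fixed bound. Next,
$$s_i(x+td)=s_i+t(b_i-r_is_i\lambda_i)+O(t^2\sigma^2).\tag{3.2}$$
Since $b_i\ge-s_i+c\sigma^2$, this is at least $(1-Ct)s_i+t(c-Ct)\sigma^2$. So the other tests also hold for all $t$ below a fixed bound. This gives $t_0$ and the second estimate. □

In particular, only finitely many step lengths can occur.

**Lemma 3.3.** *We have $\sum_kE\nu_k^2\le C$. Almost surely $\nu_k\to0$, and the algorithm can stop only at a point where $\nabla f=0$ and $\nabla^2f=0$.*

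*Proof.* The mean of $\sigma^2$ over the draw is at least $\nu^2/2$. Summing (3.1) bounds the series and gives $\nu_k\to0$.

At a starting point, eliminating $\lambda$ from (2.2) shows that $d$ is an invertible affine function of $\xi$, for fixed $\theta,\zeta$. Hence the law of $x^+$ is absolutely continuous. The set where $\nabla f=0$ and $\nabla^2f\neq0$ has measure zero, because it lies in a countable union of $C^1$ hypersurfaces. □

We use Lévy's zero-one law: $\Pr(\Gamma\mid\mathcal F_k)\to1_\Gamma$ almost surely, for every event $\Gamma$ determined by the draws. It has the following standard consequence.

**Lemma 3.4.** *Let $\mathcal B_k\in\mathcal F_k$, and let $\mathcal H_k$ be events with $\Pr(\mathcal H_k\mid\mathcal F_k)\ge1/2$ on $\mathcal B_k$. Almost surely, if $\mathcal B_k$ occurs infinitely often, so does $\mathcal B_k\cap\mathcal H_k$.*

*Proof.* Let $\Gamma$ be the event that no $\mathcal B_k\cap\mathcal H_k$ with $k\ge k_0$ occurs. For $k\ge k_0$, its conditional probability is at most $1/2$ on $\mathcal B_k$. On $\Gamma$, this probability tends to 1. □

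We now fix a Kuhn-Tucker point $\bar x\in\Omega_a$, on which constants may depend. Let $I$ and $J$ be its active and inactive index sets. Split $I$ into $P=\{i\in I:\bar\lambda_i>0\}$ and $W=I\setminus P$. Put
$$V(x)=\mathrm{Id}+\sum_{j\in J}\frac{\nabla g_j\nabla g_j^T}{r_js_j}.$$
Choose a matrix $T$ whose columns span $\ker A_I(\bar x)^T$, with $T^TV(\bar x)T=\mathrm{Id}$. Then
$$y_i=s_i(x)\quad(i\in I),\qquad y_Z=T^TV(\bar x)(x-\bar x)$$
are $C^2$ coordinates near $\bar x$, where $Z$ indexes the tangent variables.

Write $f(x)=\Phi(y)$, $G=\nabla\Phi(y)$, $\bar G=\nabla\Phi(0)=(\bar\lambda_I,0)$ and $Q=\nabla^2\Phi(0)$. The Lagrangian equals $\Phi(y)-\bar G^Ty$ and is stationary at $0$. The weak condition therefore says that $Q_{ZZ}$ is positive semidefinite. The strong condition says that
$$v^TQv\ge0\quad\text{whenever } v_P=0,\ v_W\ge0.\tag{3.3}$$

For feasible points near $\bar x$, put
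$$\varphi(s,u)=\sqrt{u\min(s,u)},\qquad\varphi_i=\varphi(y_i,G_i),\qquad\tilde\nu^2=|G_Z|^2+\sum_{i\in I}\varphi_i^2 .$$
For $s\ge0$, the function $\varphi$ is 1-Lipschitz in $u$.

**Lemma 3.5.** *As the starting point $x$ tends to $\bar x$, uniformly in the draw,*
$$\varphi_i=\sqrt{\lambda_{0i}\pi_i}+o(\sigma_0),\qquad|G_Z|\le C\sigma_0,\qquad\nu\asymp\tilde\nu,\qquad\nu(x^+)\le C\nu(x).\tag{3.4}$$
*Moreover $y(x+td)=y+t\dot y+o(\sigma)$ for $0\le t\le1$, where $\dot y=(\partial y/\partial x)d$ satisfies*
$$\dot y_i=-\theta_i\min(y_i,G_i)+\frac{\rho\zeta_i\sigma^2}{\sigma+|G_i|}+o(\sigma)\quad(i\in I),\tag{3.5}$$
$$\dot y_Z=-G_Z-\kappa\sigma T^T\xi+u+o(\sigma).\tag{3.6}$$
*Here $u$ does not depend on $\xi$, and $|u|\le C\sigma\sum_{j\in J}(\theta_j+\zeta_j)$.*

*Proof.* Let $X=(X_I,X_Z)=\partial x/\partial y$. Then $A_I^TX=(-\mathrm{Id},0)$ and $X^T\nabla f=G$. At $\bar x$ we have $X_Z=T$ and $T^TVX_I=0$. Eliminating $\lambda_J$ from (2.2) gives
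$$VX\dot y=-\nabla f-\kappa\sigma\xi-A_I\lambda_I-\sum_{j\in J}\frac{b_j\nabla g_j}{r_js_j}.\tag{3.7}$$
Multiplying by $X_Z^T$ yields (3.6), because $|\pi_j|\le|\lambda_{0j}|\le C|d_0|$ for $j\in J$. For $i\in I$,
$$\dot y_i=b_i-r_is_i\lambda_i=b_i+o(\sigma),$$
since $r_is_i|\lambda_{0i}|\le\sqrt{r_is_i}\,\sigma_0$ and $\lambda-\lambda_0=O(\sigma)$.

The same computation for the first stage gives $X^{-1}d_0=(0,-G_Z)+o(\sigma_0)$. Multiplying the first-stage version of (3.7) by $X_I^T$ then gives $\lambda_{0I}=G_I+o(\sigma_0)$. This proves (3.5), the first two relations of (3.4), and $\tilde\nu\le C\nu$.

Conversely, $s_i\lambda_{0i}^2\le C\lambda_{0i}\pi_i$, and the inactive constraints contribute $O(|d_0|^2)$ to $\nu^2$. Hence $\nu\le C\tilde\nu+o(\nu)$.

Finally, $G_Z^+=O(\nu)$ and $\varphi_i^+\le\varphi(s_i^+,\lambda_{0i})+C\sigma$. If $\lambda_{0i}\le s_i$, then $\varphi(s_i^+,\lambda_{0i})\le|\lambda_{0i}|\le\nu$. Otherwise (3.2) gives $\lambda_{0i}s_i^+\le C(\lambda_{0i}s_i+\sigma^2)\le C\nu^2$. Thus $\nu(x^+)\le C\nu(x)$. □

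A set $B\subset I$ is *compatible* with a feasible point if $y_i\le G_i$ on $B$ and $G_i\le y_i$ on $I\setminus B$. The *label* of the point is the compatible set $\{i\in I:y_i\le G_i\}$.

**Lemma 3.6.** *Let $y,y'$ be feasible points of a small ball about $0$ on which $\|\nabla^2\Phi-Q\|\le\delta\le1$. If some set $B$ is compatible with both, then*
$$|\Phi(y')-\Phi(y)|\le C\big(\tilde\nu^2+\tilde\nu'^2+\tilde\nu|y'-y|+\delta|y'-y|^2\big).\tag{3.8}$$

*Proof.* Put $F=(I\setminus B)\cup Z$, $D=y'-y$ and $\Lambda=\tilde\nu+\tilde\nu'+\delta|D|$. Compatibility gives
$$|G_F|\le\tilde\nu,\qquad|y_B|\le\tilde\nu,\qquad0\le G_B^Ty_B\le\tilde\nu^2,$$
and likewise at $y'$. Since $G'-G=QD+O(\delta|D|)$, we get $Q_{FF}D_F=O(\Lambda)$. Hence $D=D^0+D^1$, where $D^0$ is supported on $F$, $(QD^0)_F=0$, and $D^1=O(\Lambda)$.

It follows that $(QD^0)_B=(G'-G)_B+O(\Lambda)$, and so
$$\tfrac12D^TQD=D_B^T(QD^0)_B+O(\Lambda^2)=D_B^T(G'-G)_B+O(\Lambda^2).$$
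Taylor's formula now gives
$$\Phi(y')-\Phi(y)=G_F^TD_F+G_B'^TD_B+O(\Lambda^2+\delta|D|^2).$$
The first term is at most $\tilde\nu|D|$ in modulus. The second equals
$$G_B'^Ty_B'-G_B^Ty_B-(G'-G)_B^Ty_B=O(\tilde\nu'^2+\tilde\nu^2+\tilde\nu|D|).\qquad\square$$

For fixed $N$, the points $x^0,\dots,x^N$ stay in any prescribed neighbourhood of $\bar x$ when $x^0$ is close enough. By (3.1), $|y^l-y^i|^2\le Cl(f_i-f_l)$ for $i<l\le N$. Insert this in (3.8), take $\delta N$ small and use Young's inequality. We obtain a constant $C_1$, **independent of $N$**, such that for $x^0$ close enough to $\bar x$,
$$f_i-f_l\le C_1(\nu_l^2+l\nu_i^2)\quad\text{if } i<l\le N\text{ and } x^i,x^l\text{ have the same label}.\tag{3.9}$$

In the next three lemmas, $\bar x$ is not a weak second-order point. Let $e$ be a unit vector supported on $Z$ with $Q_{ZZ}e_Z=-\mu e_Z$, $\mu>0$. Put $w=e^TG$, so that $|w|\le C\sigma_0$.

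**Lemma 3.7.** *For starting points near $\bar x$ and all $u>0$,*
$$\Pr\big(|w(x^+)|\le u\,\nu(x)\big)\le C\sqrt u.\tag{3.10}$$
*For each integer $L\ge1$ there is $q>0$ such that, for $x^0$ close enough to $\bar x$,*
$$\Pr\big(f_0-f_{L+2}\ge c(1+t_0\mu)^{2L}\nu_0^2\big)\ge q,\tag{3.11}$$
*where $c$ does not depend on $L$.*

*Proof.* Fix $\theta,\zeta$ and one of the possible step lengths $t$. The vector $\dot y$ is affine in $\xi$. By Lemma 3.5, the derivative of $\xi\mapsto w(x+td)$ in the direction $Te_Z/|Te_Z|$ is
$$t\mu\kappa\sigma|Te_Z|+o(\sigma)\ge c\sigma .$$
Fubini's theorem and a sum over $t$ give $\Pr(|w(x^+)|\le u\sigma)\le Cu$. By (2.3), the probability in (3.10) is then at most $\Pr(\underline\theta\le u)+C\sqrt u$. This proves (3.10).

In particular, $|w(x^1)|\ge c\nu_0$ with probability at least $1/2$. With positive probability the next $L$ draws have norm at most $\varepsilon$. For these draws, Lemma 3.5 gives
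$$w^+=(1+t\mu)w+(O(\varepsilon)+o(1))\nu,\qquad\nu\le C^{L}\nu_0 .$$
For small $\varepsilon$ and $x^0$ close enough, we obtain $|w(x^{L+1})|\ge c(1+t_0\mu)^L\nu_0$. The following iteration decreases $f$ by at least $c\,w(x^{L+1})^2$. □

Put $\ell_k=\log(\nu_k/\nu_0)$. Near $\bar x$, the increments of $\ell_k$ are bounded above by (3.4) and have an exponential lower tail by (3.10). Hence
$$E[(\ell_{k+1}-\ell_k)^2\mid\mathcal F_k]\le C_2^2.\tag{3.12}$$

**Lemma 3.8.** *There are $N$ and a stopping rule $\tau$, with $1\le\tau\le N$, such that $E\ell_\tau\ge1$ for every starting point close enough to $\bar x$.*

*Proof.* We prove the following assertion by induction on $j$.

> Given an integer $k\ge0$ and $\Lambda,K>0$, there is a bounded stopping rule $\tau\ge k$ with the following property for $x^0$ close enough to $\bar x$. We have $E[\ell_\tau\mid\mathcal F_k]\ge K$ on the event that at most $j$ labels are missing from $x^0,\dots,x^k$ and $\max_{i\le k}|\ell_i|\le\Lambda$.

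It is vacuous for $j=-1$. The lemma is the case $j=2^{|I|}$, $k=0$, $K=1$. Assume the assertion for $j-1$, and condition on $\mathcal F_k$, on the stated event. All time horizons below are chosen before the neighbourhood of $\bar x$.

Put $\nu_*=\exp(\Lambda)\nu_0$ and $D_l=f_k-f_l$. Call a label *new* if it is missing at time $k$. Suppose that $l>k$, that the label of $x^l$ is not new, and that $D_l\ge2C_1l\nu_*^2$. Then (3.9), (3.1) and (2.3) give
$$\nu_l^2\ge\frac{D_l}{2C_1}\ge l\nu_*^2,\qquad D_{l+1}\ge(1+c_1\underline\theta_l)D_l,\tag{3.13}$$
with a fixed $c_1>0$.

By the strong law of large numbers, there is $c_2>0$ such that, for any $k'$, with probability at least $1/2$,
$$\prod_{k'\le i<l}(1+c_1\underline\theta_i)\ge c_2(l-k'+1)\quad\text{for all } l\ge k'.\tag{3.14}$$
Apply (3.11) at time $k$, with $L$ large and $k'=k+L+2$. It gives $c_2D_{k'}\ge2C_1(k'+1)\nu_*^2$ with probability at least some $q>0$. Let $\mathcal G$ be the event that this inequality and (3.14) both hold. Its probability is at least $q/2$. On $\mathcal G$, induction with (3.13) gives
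$$D_l\ge2C_1(l+1)\nu_*^2\tag{3.15}$$
for $l\ge k'$ within the horizon, as long as no new label has appeared.

Choose $K'>0$ with $qK'/4\ge K+1+\Lambda+C_2(L+2)$, and then an integer $H>k'$ with $\frac12\log H\ge K'$. Let $\tau'$ be the first $l\ge k'$ at which a new label has appeared, or (3.15) fails, or $l=H$. For a number $\Lambda'$ to be fixed, there are four cases.

1. A new label has appeared and $\max_{i\le\tau'}|\ell_i|\le\Lambda'$. Continue with the rule supplied by the induction hypothesis for $(\tau',\Lambda',K')$. The conditional mean of $\ell_\tau$ is at least $K'$.

2. A new label has appeared and that maximum exceeds $\Lambda'$. Put $\tau=\tau'$. By (3.12), $\max_{i\le H}|\ell_i|$ has second moment at most $(\Lambda+C_2H)^2$. Fix $\Lambda'$ so large that this case has probability at most $q/4$ and contributes at least $-1$ to the mean.

3. No new label has appeared and $\tau'=k'$. Put $\tau=\tau'$. By (3.12), the contribution is at least $-\Lambda-C_2(L+2)$.

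4. No new label has appeared and $\tau'>k'$. Put $\tau=\tau'$. Then $D_\tau\ge D_{\tau-1}\ge2C_1\tau\nu_*^2$, so (3.13) gives $\ell_\tau\ge\frac12\log\tau\ge0$. If $\tau=H$, then $\ell_\tau\ge K'$.

On $\mathcal G$ we are in case 1, in case 2, or in case 4 with $\tau=H$. The first and last of these therefore have total probability at least $q/4$. The choice of $K'$ gives $E[\ell_\tau\mid\mathcal F_k]\ge K$. □

**Lemma 3.9.** *There are a neighbourhood $U'$ of $\bar x$ and $\bar\nu>0$ such that, from any starting point in $U'$, some iterate has $\nu\ge\bar\nu$ with probability at least $1/2$.*

*Proof.* Let Lemma 3.8 hold in the ball $U$ of radius $2\varrho$ about $\bar x$, and let $U'$ be the concentric open ball of radius $\varrho$. We may suppose $\nu_0<\bar\nu$. Apply the stopping rule repeatedly, and let $u_j$ be the residual after $j$ rounds. Let $j^*$ be the first $j$ at which $u_j\ge\bar\nu$ or the current point is outside $U$.

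By (3.4), $u_{j\wedge j^*}\le C^N\bar\nu$. Since
$$E\log u_{j\wedge j^*}\ge\log u_0+E(j\wedge j^*),$$
the index $j^*$ is almost surely finite. By Jensen's inequality, the conditional mean of $u_{j+1}$ is at least $2u_j$ when $j<j^*$. Summation gives
$$E\sum_{j<j^*}u_j\le C^N\bar\nu .$$
The distance travelled in a round is at most a constant times its initial residual. For small $\bar\nu$, the total distance is therefore less than $\varrho$ with probability at least $1/2$. In that event $u_{j^*}\ge\bar\nu$. □

**Theorem 3.1.** *Assume (H). From every starting point, almost surely, all accumulation points are Kuhn-Tucker points and weak second-order points. The expected number of iterations with $\nu_k>\varepsilon$ is at most $C\varepsilon^{-2}$.*

*Proof.* Lemmas 3.1 and 3.3 give the Kuhn-Tucker property and the bound. They also settle the case in which the algorithm stops.

Cover the Kuhn-Tucker points of $\Omega_a$ that are not weak second-order points by countably many of the neighbourhoods $U'$. For each one, apply Lemma 3.4 with
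$$\mathcal B_k=\{x^k\in U',\ \nu_k>0\},\qquad\mathcal H_k=\{\nu_l\ge\bar\nu\text{ for some } l\ge k\}.$$
Since $\nu_k\to0$, a sequence that does not stop almost surely visits each $U'$ only finitely often. □

## 4. CONVERGENCE TO LOCAL MINIMA

It remains to exclude negative curvature in directions that leave a constraint with zero multiplier. Moving in such a direction may initially increase $f$. We shall see that the algorithm overcomes this by holding some slacks fixed while the other variables move.

We keep the coordinates of Section 3 and put $\bar f=f(\bar x)$. For quadratic programs, property (Ł) is known from error bound theory [18]; we include a short proof.

**Lemma 4.1.** *Property (Ł) implies*
$$|f(x)-\bar f|\le C\nu(x)^2\tag{4.1}$$
*at strictly feasible points of $\Omega_a$ near $\bar x$. If $f$ is quadratic and the $g_i$ are affine, every Kuhn-Tucker point of $\Omega_a$ has property (Ł).*

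*Proof.* If $\nabla f(x)=0$, then (4.1) is immediate from (Ł). Otherwise let $B$ be the label of $x$, and obtain $x'$ by setting $y_B=0$. This changes $G$ by $O(\tilde\nu)$. Thus $G_i'\ge-C\tilde\nu$ on $B$ and $G_i'=O(\tilde\nu)$ elsewhere, so that $\Delta(x')\le C\tilde\nu$. Also
$$f(x)-f(x')=G_B^Ty_B+O(\tilde\nu^2)=O(\tilde\nu^2).$$
Applying (Ł) at $x'$ gives (4.1).

For a quadratic program we may take $\delta=0$ in Lemma 3.6. The label of a feasible point $x$ near $\bar x$ contains $P$, so it is compatible with $\bar x$. Using $\bar x$ as the first point in (3.8) gives $|f(x)-\bar f|\le C\tilde\nu(x)^2$. Finally $\tilde\nu\le C\Delta$, because $\varphi_i\le|G_i-\lambda_i|$ whenever $\lambda_i\ge0$ and $\lambda_iy_i=0$. □

The next two proofs adapt the classical Łojasiewicz length argument; see [19].

**Lemma 4.2.** *A strong second-order point of $\Omega_a$ with property (Ł) is a local minimum.*

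*Proof.* By (3.3), for feasible $y\to0$,
$$\Phi(y)-\bar f\ge(c-C|y|)|y_P|-o(|y|^2)\ge-o(|y|^2).\tag{4.2}$$

Suppose $\bar x$ is not a local minimum. For each small $\varrho$ there is then a strictly feasible point within $\varrho/2$ of $\bar x$ where $D=\bar f-f>0$. Iterate from it with all $\theta_i=1$. Within distance $\varrho$ of $\bar x$, (3.1) and (4.1) give $D^+-D\ge c\nu^2\ge cD$. Hence
$$\sqrt{D^+}-\sqrt D\ge c\sqrt{D^+-D}\ge c|x^+-x|.$$
As $D$ grows geometrically, the iterates leave the ball of radius $\varrho$. The first point $x'$ outside it satisfies $D(x')\ge c|x'-\bar x|^2$. Since $x'\to\bar x$ as $\varrho\to0$, this contradicts (4.2). □

**Lemma 4.3.** *Almost surely, if an accumulation point $\bar x$ has property (Ł), then $x^k\to\bar x$ R-linearly, and $|x^k-\bar x|=O(\nu_k)$ along a subsequence.*

*Proof.* For rational $c_0\in(0,1)$, put
$$Y_k=\sum_{j\ge k}\ \prod_{k\le i<j}(1-c_0\underline\theta_i)^{1/2}.$$
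This variable is independent of $\mathcal F_k$, and its mean $\bar Y$ is finite and independent of $k$. Apply Lemma 3.4 to the events $\{Y_k\le2\bar Y\}$ and the visits to each ball with rational centre and radius. Almost surely, for every such $c_0$, every accumulation point is the limit of a subsequence on which $Y_k\le2\bar Y$.

Let $E_k=f_k-\bar f\ge0$. By (3.1) and (4.1), for a suitable $c_0$ and for $x^k$ in a fixed neighbourhood of $\bar x$,
$$E_{k+1}\le(1-c_0\underline\theta_k)E_k,\qquad|x^{k+1}-x^k|\le C\sqrt{E_k}.$$
Take $k$ large in the subsequence. By induction all later iterates stay in the neighbourhood, and their path has length at most $CY_k\sqrt{E_k}\le C\nu_k$. This proves convergence and the estimate. The strong law of large numbers, applied to $\log(1-c_0\underline\theta_i)$, gives the rate. □

Let $\psi(x)$ be the probability that the algorithm started at $x$ never reaches a value below $\bar f$. A sequence of starting points $x_j\to\bar x$ is *trapped* if $\psi(x_j)\to1$. Such a sequence satisfies $f(x_j)\ge\bar f$ for large $j$.

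**Lemma 4.4.** *Let $\bar x$ have property (Ł), let $W\ne\emptyset$, and suppose that (3.3) fails. Then no trapped sequence satisfies $|x_j-\bar x|=O(\nu(x_j))$.*

*Proof.* Suppose that one does. Choose $v$ with $v_P=0$, $v_W\ge0$ and $v^TQv<0$. After a small perturbation, all components of $v_W$ are positive. Define
$$h(x)=\min_{i\in W}\frac{y_i}{v_i}.$$
Below, $O$ and $o$ refer to $j\to\infty$, and we usually omit the index $j$.

*a) Any draw can be applied to a trapped sequence.* We have $E[1-\psi(x_j^+)]=1-\psi(x_j)\to0$, and every neighbourhood of a given draw $\omega$ has positive probability. By Markov's inequality there are draws $\omega_j\to\omega$ with $\psi(x_j^+)\to1$.

These successors can be taken to be starting points. Indeed, since (3.3) fails, $\nabla f$ and $\nabla^2f$ do not vanish together near $\bar x$, and Lemma 3.3 applies. So $(x_j^+)$ is trapped, and (3.5), (3.6) hold for it with the draw $\omega$ and errors $o(\nu)$. We call this *applying* $\omega$.

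Applying a draw with all $\theta_i=1$ shows that $f-\bar f\ge c\nu^2$. With (4.1), along every trapped sequence,
$$f-\bar f\asymp\nu^2.\tag{4.3}$$

*b) An extremal sequence.* Call a trapped sequence *well scaled* if
$$G-\bar G-Qy=o(h).\tag{4.4}$$
Along the given sequence $y=O(\nu)$, and hence $G_W=O(\nu)$. Apply the draw with all $\theta_i=\zeta_i=1$ and $\xi=0$. By (3.5), $y_i^+\ge c\nu$ for $i\in W$, while $y^+=O(\nu)$. The new sequence is therefore well scaled, and $(f-\bar f)/h^2$ is bounded along it.

Let $K_*\in[0,\infty)$ be the infimum of $\liminf(f-\bar f)/h^2$ over all well scaled sequences. A diagonal choice gives a well scaled sequence $(x_j)$ along which the ratio tends to $K_*$. From now on, $h$ and $\nu$ refer to this sequence. By (4.3), $\nu=o(h)$ if $K_*=0$, and $\nu\asymp h$ otherwise.

Apply a fixed number of draws, and call the result $(x_j')$. By (3.4), all the residuals and displacements involved are $O(\nu)$. So the left side of (4.4) remains $o(h)$. If $h(x_j')\ge(\vartheta-o(1))h$ with $\vartheta>0$, then $(x_j')$ is well scaled, and the definition of $K_*$ gives
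$$f(x_j)-f(x_j')\le\big((1-\vartheta^2)K_*+o(1)\big)h^2.\tag{4.5}$$

*c) A face with negative curvature.* We construct a set $F$, with $Z\subset F\subset W\cup Z$, such that $Q_{FF}$ has a negative eigenvalue. If $K_*=0$, take $F=W\cup Z$; the vector $v$ shows that it works.

Let $K_*>0$. For $i\in W$ we have $\varphi_i=O(h)$ and $y_i\ge v_ih$, so $G_i=O(h)$. Pass to a subsequence along which $G_i/h\to\hat G_i$ for $i\in W\cup Z$, and $y_i/h\to\hat y_i\in[v_i,\infty]$ for $i\in W$. Put
$$B=\{i\in W:\hat y_i=v_i\},\qquad F=(W\setminus B)\cup Z.$$

Apply the zero draw. It changes $y_W$ by $o(h)$, so (4.5) holds with $\vartheta=1$. By (3.1), $\sigma_0=o(h)$, and hence $\hat G_Z=0$.

Next take $i\in W$ with $i\notin B$ or $\hat G_i<0$. Apply to $(x_j)$ a draw whose only nonzero entry is a sufficiently small $\theta_i>0$. Again (4.5) holds with $\vartheta=1$. Thus $\varphi_i=o(h)$, and so $\hat G_i=0$. We have proved
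$$\hat G_F=0,\qquad\hat G_B\ge0 .$$

Also $y_P=O(\nu^2)=o(h)$. Consider the linear map $y\mapsto(y_P,y_B,(Qy)_{W\cup Z})$. By (4.4), its values at $y/h$ tend to $(0,v_B,\hat G)$. Its range is closed, so some $y^*$ has exactly this image.

The vector $u=y^*-v$ is supported on $F$. Therefore
$$0=u^TQy^*=u^TQv+u^TQu,\qquad0\le v^TQy^*=v^TQv+u^TQv .$$
Subtraction gives $u^TQu\le v^TQv<0$, as required.

*d) Descent on this face.* In both cases, let $e$ be a unit vector supported on $F$ with $Q_{FF}e_F=-\mu e_F$, $\mu>0$. Put $w=e^TG$. The *plain draw* has $\theta_i=1$ for $i\in F\cap W$, and all other entries zero. Suppose for the moment that, at all the points considered,
$$G_i\le y_i\qquad(i\in F\cap W).\tag{4.6}$$
The plain draw then changes $y_F$ by $-tG_F+o(\nu)$, and the other coordinates by $o(\nu)$. Hence
$$w^+=(1+t\mu)w+o(\nu),\qquad f-f^+\ge cw^2-o(\nu^2).\tag{4.7}$$

Let $\varepsilon>0$ be small. We first arrange that
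$$|w|\ge c\varepsilon\nu .\tag{4.8}$$
If $w$ is not $o(\nu)$, which is possible only when $K_*=0$, it suffices to pass to a subsequence.

Otherwise apply the following draw. Take $\theta_i=1$ on $F\cap W$, and $\theta_i=\varepsilon^2$ for the other constraints. If $e_Z\ne0$, take $\zeta=0$ and $\xi=Te_Z/|Te_Z|$. If $e_Z=0$, take $\xi=0$, and let $\zeta$ be the coordinate vector of an index $i$ with $e_i\ne0$.

For this draw $\sigma\ge(\varepsilon-o(1))\nu$, and $|G_i|\le\sigma+o(\nu)$ on $F\cap W$. By (3.5) and (3.6), the term in $\xi$ or $\zeta$ changes $w$ by at least $c\sigma$ in modulus. The other terms change it by $O(\varepsilon^2\nu)+o(\nu)$. This gives (4.8) for all small $\varepsilon$.

Now apply the plain draw $L+1$ times. By (4.7) and (4.8), the resulting trapped sequence satisfies
$$f(x_j)-f(x_j')\ge\big(c\,\varepsilon^2(1+t_0\mu)^{2L}-o(1)\big)\nu^2,\tag{4.9}$$
where $c$ does not depend on $\varepsilon$ or $L$.

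*e) The contradiction.* Suppose $K_*=0$. Then $y_i/\nu\to\infty$ for $i\in W$ throughout these steps, while $\varphi_i=O(\nu)$. This proves (4.6). For fixed $\varepsilon$ and large $L$, (4.9) and (4.3) give $f(x_j')<\bar f$, which is impossible.

Suppose $K_*>0$. By c), we have $G_F=o(h)$ initially, and $\sigma=(\varepsilon+o(1))\nu$ in the first step. By induction over the steps, as long as (4.6) holds, both $|G_F|$ and the total displacement are at most $C^{L+2}\varepsilon h+o(h)$.

Recall that $\hat y_i>v_i$ on $F\cap W$. For given $L$ and sufficiently small $\varepsilon$, we thus have $y_i\ge v_ih\ge|G_i|$ there throughout. This proves (4.6). For $i\in B$, (3.5) gives
$$y_i'\ge(1-\varepsilon^2-o(1))v_ih .$$
So (4.5) holds with $\vartheta=1-\varepsilon^2$. Comparing it with (4.9) and using $\nu\asymp h$, we find
$$c(1+t_0\mu)^{2L}\le2K_* .$$
This is false for large $L$. □

**Theorem 4.1.** *Assume (H). From every starting point, the following holds almost surely. If an accumulation point has property (Ł), then it is a local minimum, and the whole sequence converges to it R-linearly.*

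*Proof.* Near a point with property (Ł), all Kuhn-Tucker points have the same value of $f$. By passing to a countable subcover, we see that the points with property (Ł) have only countably many values. For each of these values, Lévy's law gives $\psi(x^k)\to1$ almost surely on the event that $f_k$ never falls below it.

Discard the corresponding null sets, and those of Theorem 3.1 and Lemmas 3.3 and 4.3. Let $\bar x$ be an accumulation point with property (Ł). Lemma 4.3 gives convergence and the rate.

If the algorithm stops, $\bar x$ is a strong second-order point by Lemma 3.3. If $W=\emptyset$, it is one by Theorem 3.1. Otherwise the subsequence of Lemma 4.3 is trapped, and (3.3) holds by Lemma 4.4. In every case Lemma 4.2 applies. □

Theorem 3.1 and Lemma 4.1 now give the following.

**Corollary 4.1.** *For a possibly nonconvex quadratic program satisfying (H), the algorithm converges almost surely and R-linearly to a local minimum, from every starting point.*

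## 5. EQUALITY CONSTRAINTS

We use the device of Mayne and Polak [20], adopted in [1]. Let
$$\hat\Omega=\{x:g_i(x)\le0,\ i\le m+p\},\qquad\Psi=-\sum_{i>m}g_i .$$
The auxiliary problem is to minimize $f+\chi\Psi$ on $\hat\Omega$.

**Theorem 5.1.** *Let the data be $C^2$, let $p\ge1$, and let $g_i(x^0)<0$ for all $i\le m+p$. Suppose that $f$ is bounded below on $\hat\Omega$. Suppose also that, for some $\bar\Psi>\Psi(x^0)$, the set $\mathcal K=\{x\in\hat\Omega:\Psi(x)\le\bar\Psi\}$ is compact and consists of regular points of (1.1).*

*For every sufficiently large $\chi$, the algorithm applied to the auxiliary problem from $x^0$ has the following properties almost surely. All accumulation points are weak second-order points of (1.1). If one of them has property (Ł) for (1.1), it is a local minimum of (1.1), and the sequence converges to it R-linearly.*

*Proof.* On the auxiliary level set through $x^0$,
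$$\Psi\le\Psi(x^0)+\big(f(x^0)-\inf_{\hat\Omega}f\big)/\chi .$$
For large $\chi$ this level set lies in $\mathcal K$, so (H) holds.

Let $\hat\lambda$ be the multiplier of an auxiliary Kuhn-Tucker point in $\mathcal K$. Then
$$\nabla f+\sum_{i\le m}\hat\lambda_i\nabla g_i+\sum_{i>m}(\hat\lambda_i-\chi)\nabla g_i=0 .$$
By regularity and compactness, $|\hat\lambda_i-\chi|\le\bar\chi$ for $i>m$, with $\bar\chi$ independent of $\chi$. For $\chi>\bar\chi$, these $\hat\lambda_i$ are positive, so the equalities hold. In particular $x^0$ is not stationary, and it is a starting point.

At such a Kuhn-Tucker point, the two problems have the same Lagrangian and the same tangent subspace. Theorem 3.1 gives the first assertion.

Property (Ł) passes to the auxiliary problem. At nearby points satisfying all the equalities, the objectives agree, and the auxiliary $\Delta$ is at least the original one. At the other nearby points of $\hat\Omega$, a constraint with positive multiplier is inactive. By regularity, the auxiliary $\Delta$ is bounded away from zero there. Theorem 4.1 completes the proof. □

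## 6. EXAMPLES

We report no numerical experiments. The following two problems, posed on $[0,1]^2$ with $r_i=1$, illustrate the scope of Theorem 4.1.

**Problem 1.** Let $f=x_1^2+4x_1x_2-x_2^2$. The Kuhn-Tucker points are the minimum $(0,1)$ and the origin. The origin is a weak second-order point but not a local minimum.

The projected gradient method with a small fixed step $t$ maps the open set where $x_2<t(4x_1-2x_2)$ into the side $x_2=0$. From there it converges to the origin, as in the example of [9]. By Corollary 4.1, our algorithm converges almost surely to $(0,1)$ from every interior point.

**Problem 2.** Let $f=x_1^4+x_1x_2-x_2^2$. Again the origin is not a local minimum. We show that the algorithm can converge to it with positive probability, so property (Ł) cannot be omitted from Theorem 4.1.

Put $Y=x_2/x_1^2$, and consider the region $Y\le1$, $x_1\le\varepsilon$, with $\varepsilon$ small. Give the two lower bounds the indices 1 and 2. System (2.1) is separable, and it yields
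$$\pi_1=\lambda_{01}\asymp x_1^3+x_2,\qquad\lambda_{02}\asymp x_1,\qquad\pi_2=x_2,$$
$$\sigma^2=\theta_2\lambda_{02}x_2+O(x_1^6+x_1^2x_2),\qquad\nu^2\ge cx_1^6 .$$
Formula (3.2) has no remainder here, and $\rho<1/8$. Hence
$$x_1^+\ge(1-Cx_1)x_1,\qquad x_2^+\le\big(1-\tfrac34t_0\theta_2+Cx_1\big)x_2+Cx_1^5 .$$
Thus $Y^+\le(1-\frac34t_0\theta_2+Cx_1)Y+Cx_1^3$. For small $\varepsilon$, Young's inequality gives
$$E(Y^+)^2\le Y^2+C\nu^2 .$$

For a suitable $C_3$, the process $Y^2+C_3f$, stopped on leaving the region, is therefore a supermartingale. Up to and including the exit, we have $x_2\le x_1$, and so $f\ge x_1^4$. The process is thus nonnegative, and at the exit it is at least $\min(1,C_3\varepsilon^4)$.

The probability of leaving the region is consequently as small as we please when the initial values of $x_1$ and $Y$ are small. If the sequence never leaves it, then $\nu_k\to0$ forces convergence to the origin.
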